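# Sybil-Proof Redistribution on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The network-based redistribution mechanism (NRM) of Zhang, Zhao and Chen allocates one item in a social network and returns the winner's payment in proportion to the number of people that agents bring in. An agent can therefore profit by inviting fake identities. We ask how much of the payment can be returned by a Sybil-proof, individually rational and non-deficit mechanism that keeps the allocation of NRM.

Call an agent *certified* if no single other agent separates her from the owner. On every undirected network with $K\ge2$ certified agents, the smallest fraction that the owner must keep in the worst case is exactly $(K-1)/(2^{K-1}-1)$, however many other agents there are. One mechanism attains this value on all undirected networks at once. Over all directed networks in which the owner has $k\ge2$ neighbours, the optimum is $(k-1)/(2^{k-1}-1)$. In directed networks the number of certified agents alone guarantees nothing. If $N\ge3$ agents are each certified by paths through at most $D\ge2$ others, then the best fraction returned by a mechanism designed for these parameters is $\Theta(\min\{1,N/D\})$.

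## 1 Introduction

An owner who does not seek profit may still hold an auction to learn who values her item most. Redistribution mechanisms hand most of the proceeds back without affecting truthfulness. With $k$ bidders and one item, Cavallo's mechanism [3] keeps at most a fraction $2/k$ of the Vickrey price. Guo and Conitzer [8] and Moulin [10] reduced this to the optimal fraction

$$L_k=\frac{k-1}{2^{k-1}-1}.$$

Zhang, Zhao and Chen [14] moved the problem to the diffusion setting of Li et al. [9], where the owner knows only her neighbours and everyone else must be invited. Their mechanism, NRM, encourages invitations by making an agent's share grow with the number of her descendants. Gu et al. [5] later gave a framework for general diffusion auctions, which also divides the money by headcount. But the owner has never met the people she is counting. An agent who invents enough invitees can take almost the whole payment.

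We therefore ask: *how much can be redistributed when invitees may be fake?* Without a network the answer is nothing, since Tsuruta et al. [12] showed that the Vickrey auction is the only efficient false-name-proof redistribution mechanism. A network offers more, because an agent cannot forge other people's invitations. Chen et al. [4] introduced the attack model that we use, identified the agents who cannot be fake, and designed Sybil-proof diffusion auctions. They also observed that one agent can make another look fake by withholding an invitation. Their concern is welfare and revenue, and they give no redistribution guarantee. Zheng et al. [15] study Sybil attacks on the division of a fixed budget, whereas our budget depends on the reports. We know of no earlier Sybil-proof redistribution guarantee for the allocation of NRM.

We make three contributions. All concern individually rational, non-deficit, Sybil-proof mechanisms with the allocation of NRM. The impossibility results hold under weaker efficiency assumptions as well.

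First, we give a mechanism that keeps at most the fraction $L_k$ of the price on every network, directed or not, in which the owner has $k\ge2$ neighbours. This is optimal on every tree. On each such tree, NRM and the framework of [5] applied to the auction of [9] keep at least $2/k$ in the worst case. For ten neighbours we improve this from at least 20% to less than 1.8%, while adding Sybil-proofness. The price is not a second-highest bid, so the rebates of [8, 10] do not apply directly. We show that, averaged over subsets of neighbours, it equals the second price of a list of *virtual bids*.

Second, we solve the problem on every undirected network. If there are $K\ge2$ certified agents, the optimum is exactly $L_K$, and a single mechanism attains it everywhere. For example, an owner in the middle of a long path can guarantee no redistribution at all. If the two ends of the path know each other, she need keep only an exponentially small fraction.

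Third, we show that directed networks behave differently. Any number of certified agents can be useless, and what matters is their number $N$ relative to the size $D$ of their certificates. For given $N\ge3$ and $D\ge2$, the best fraction that can be returned lies between $(N-2)/(\sqrt N+\sqrt D)^2$ and $(N-2)/(D-1)$.

Section 2 gives the model, and Section 3 shows why rewards by headcount cannot be kept. Section 4 presents the first mechanism and the lower bound. Sections 5 and 6 treat undirected and directed networks, and Section 7 concludes.

## 2 Preliminaries

A *graph* consists of an owner $o$, a finite set $V$ of agents named by natural numbers, and arcs $(i,j)$, meaning that $i$ invites $j$. Every agent is reachable from $o$. Loops and arcs into $o$ are ignored. A *network* $G$ is a graph together with valuations $v_i\ge0$ for a single item. It is *undirected* if every arc between two agents is reciprocated, and a *tree* if its underlying undirected graph is a tree.

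We use the following notation.

- $r_i$ is the set invited by $i$. The members of $r_o$ are the *neighbours*, and $k=|r_o|$.
- An agent $c\ne j$ is an *ancestor* of $j$, and $j$ is a *descendant* of $c$, if every path from $o$ to $j$ contains $c$.
- $V_c$ consists of $c$ and her descendants, and $G-c$ is the network left after deleting $V_c$.
- $\mu_c$ is the highest valuation in $G-c$, or $0$ if $G-c$ has no agents. We call $c$ a *contender* if $v_c\ge\mu_c$.
- An agent is *certified* if she has no ancestor. We write $C(G)$ for the set of certified agents and $K=|C(G)|$.

The certified agents are the graphical non-Sybil agents of [4]. All neighbours are certified, and in a tree nobody else is. The sets $V_c$ with $c\in C(G)$ partition $V$. For every agent $c$, an arc that enters $V_c$ from outside ends at $c$.

A mechanism maps each reported network to an allocation $\pi_i\in\{0,1\}$, with at most one winner, and payments $p_i$. Agent $i$'s utility is $u_i(G)=\pi_iv_i-p_i$. The social welfare is $SW(G)=\sum_i\pi_iv_i$ and the surplus is $S(G)=\sum_ip_i$, so $\sum_iu_i=SW-S$.

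**Definition 2.1** (following [4]). In an *attack*, agent $i$ creates any finite number of fake identities with unused names, possibly none. Each of her identities, including $i$, reports any valuation and invites any of her identities and any members of $r_i$. Agents who become unreachable are dropped. She makes the payments of all her identities and obtains the value $v_i$ if one of them wins.

**Definition 2.2.** A mechanism is *admissible* if on every network $G$ it is

- *individually rational* (IR): $u_i(G)\ge0$ for all $i$;
- *non-deficit* (ND): $S(G)\ge0$;
- *Sybil-proof* (SP): no attack by an agent $i$ gives her more than $u_i(G)$.

Misreporting a valuation and withholding invitations are attacks, so SP implies incentive compatibility in the sense of [14]. By Myerson's lemma [11], if everything except $v_i$ is fixed, an SP mechanism satisfies

$$u_i(v_i)=u_i(0)+\int_0^{v_i}\pi_i(s)\,ds.\tag{1}$$

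**Definition 2.3.** A mechanism is *neighbour-efficient* if always $SW(G)\ge\max_{i\in r_o}v_i$. It is *certified-efficient* if always $SW(G)\ge\max_{i\in C(G)}v_i$.

Neighbour-efficiency is the guarantee proved for NRM in [14]. The two conditions agree on trees.

The **NRM allocation** chooses a highest bidder $h$, lists her ancestors in order from the owner, and appends $h$. The winner $w$ is the first contender in this list. The **price** is $P(G)=\mu_w$, with $P=0$ if there are no agents. NRM charges this price to the winner and then pays rebates, and so will our mechanisms.

**Definition 2.4.** The *loss* of a mechanism on a graph is the infimum of all $\lambda\ge0$ such that $S(G)\le\lambda P(G)$ for all valuations on that graph.

The price never exceeds the highest valuation, and the two are equal in all our lower bounds. Our bounds are therefore unchanged if the surplus is measured against the highest valuation.

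**Lemma 2.5.** Let $G'$ result from an attack by $i$ on $G$.

(a) $G'-i=G-i$, the arcs from this network to $i$ are unchanged, and all fake identities are descendants of $i$.

(b) The ancestors $c$ of $i$ and their values $\mu_c$ are unchanged.

(c) $C(G')\subseteq C(G)$.

*Proof.* A path from $o$ that avoids $i$, or stops on reaching $i$, uses no arc under her control. A path from $o$ that avoids an ancestor of $i$ also avoids $i$. This gives (a) and (b).

For (c), let $j\in C(G')$. The case $j=i$ follows from (b), and otherwise $j$ lies in $G-i$. Let $c\ne j$ be an agent of $G$. If $c\in V_i$, a path to $j$ in $G-i$ avoids $c$. If not, take a path to $j$ in $G'$ that avoids $c$, and replace each fake identity by $i$. The result is a walk in $G$ that avoids $c$. ∎

Without rebates, the NRM allocation and price form the Sybil tax mechanism of [4] with no externally trusted agents, which is shown there to be SP. We include the short argument in the next lemma.

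**Lemma 2.6.** The NRM allocation is certified-efficient, and

$$P(G)=\min\{\mu_c: c\text{ is a contender}\}.\tag{2}$$

Suppose that the winner is charged $P(G)$, that nonnegative rebates are paid to certified agents only, and that no attack by an agent raises her own rebate. Then the mechanism is IR and SP.

*Proof.* A certified agent other than $w$ lies in $G-w$, so her valuation is at most $\mu_w\le v_w$. The values $\mu_c$ are nondecreasing along the list, and an agent outside the list has $\mu_c=v_h\ge\mu_w$. This proves (2). IR holds because $v_w\ge\mu_w$.

Fake identities are not certified, so an attack cannot raise the attacker's total rebate. Suppose an identity of $i$ wins after an attack. Then no ancestor of $i$ is a contender, and the price is at least $\mu_i$. By Lemma 2.5, no ancestor of $i$ is a contender under truthful reporting either. If $v_i>\mu_i$, the truthful $i$ is therefore in the list and wins at price $\mu_i$. If $v_i\le\mu_i$, winning brings her no gain. ∎

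## 3 NRM under Sybil Attacks

In its first step on a tree, NRM pays each neighbour $i$ the share $|V_i|/|V|$ of the second-largest maximum valuation among the other branches.

**Proposition 3.1.** NRM is not SP. Its loss on every tree with $k\ge2$ is at least $2/k$.

*Proof.* Take three neighbours with valuations $3,2,1$ and no other agents. The price is $2$, and the third neighbour receives $2/3$. With $f$ fake children of valuation $0$ she receives $2(f+1)/(f+3)$, which tends to the whole price.

For the second claim, give valuation $1$ to the roots $a,b$ of the two largest branches and $0$ to everyone else. The price is $1$ and the surplus is $(|V_a|+|V_b|)/|V|\ge2/k$. ∎

The framework of [5], applied to the auction of [9], gives each branch the same total rebate in these examples. Both claims hold for it too. We next show that no other way of rewarding descendants avoids the attack.

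**Lemma 3.2.** Fix an IR and SP mechanism. Let $G$ be undirected or a tree, and let $G'$ be $G$ without the descendants of $i$. Suppose that in $G$ the item does not go to a descendant of $i$ with valuation above $v_i$. Then $u_i(G)=u_i(G')$, and every descendant of $i$ has utility $0$ in $G$.

*Proof.* In such a network the descendants of $i$ invite only members of $V_i$. So $i$ can turn $G$ into $G'$ by withholding invitations, and $G'$ into $G$ by faking her descendants. By the assumption on the winner, the second attack gives her at least $\sum_{j\in V_i}u_j(G)$. Hence

$$u_i(G)\ge u_i(G')\ge u_i(G)+\sum_{j\in V_i\setminus\{i\}}u_j(G),$$

and IR gives both claims. ∎

**Proposition 3.3.** Under any IR and SP mechanism with the NRM allocation, an agent in an undirected network or a tree has the same utility with and without her descendants.

*Proof.* When $v_i>\mu_i$, the winner is $i$ or one of her ancestors, so Lemma 3.2 applies. For every bid other than $\mu_i$, whether $i$ wins does not depend on her descendants. By (1), the difference between her two utilities is constant in $v_i$, and hence zero. ∎

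Accordingly, inviting everyone will be a dominant strategy in our mechanisms, as [14] requires, but it need not be strictly profitable.

## 4 Redistribution to the Owner's Neighbours

Our first mechanism pays only the neighbours and works on all networks. For $T\subseteq r_o$, let $G_T$ be obtained by deleting the neighbours outside $T$ and all agents who thereby become unreachable. Define

$$\Phi_G(z)=\sum_{T\subseteq r_o}z^{k-|T|}(1-z)^{|T|}P(G_T).$$

This is the expected price when each neighbour is deleted independently with probability $z$. Since $P(G_T)=0$ for $|T|\le1$, the polynomial is divisible by $(1-z)^2$.

**Definition 4.1.** The *virtual bids* $y_2(G),\dots,y_k(G)$ are defined by

$$\Phi_G(z)=(1-z)^2\sum_{m=2}^k(m-1)\,y_m(G)\,z^{m-2}.$$

We put $y_m(G)=0$ for $m>k$, and $\delta_m(G)=y_m(G)-y_{m+1}(G)$.

Setting $z=0$ gives $y_2(G)=P(G)$. If all agents are neighbours, $y_m$ is the $m$-th highest bid.

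For $k\ge2$ and $1\le m\le k$, let

$$E_m=\sum_{j>m,\ j\text{ even}}\binom kj,\qquad \beta_m=\binom{k-1}{m}+(-1)^mL_kE_m.$$

Let $\alpha_m=\beta_m\big/\big(k\binom{k-1}m\big)$ for $m<k$, and $\alpha_k=0$.

> **Mechanism 1**
>
> 1. Use the NRM allocation and charge the winner $P(G)$.
> 2. Pay each neighbour $i$ the rebate $R_i(G)=\sum_{m=2}^{k-1}\alpha_m\,\delta_m(G-i)$, which is $0$ if $k\le2$.

These are the single-item rebates of [8, 10], evaluated at the virtual bids of the network without $i$. The idea of building rebates from average revenues of subsets comes from the work of Gujar and Narahari [6] and Guo [7] on heterogeneous items. Our task is to prove that the virtual bids of a network are ordered like real bids.

As an example, let the neighbours $a,b,c,d$ have valuations $14,42,28,7$, and let $a$ invite two agents with valuations $84$ and $70$. The agent with valuation $84$ wins at price $70$. The prices $P(G_T)$ for the pairs $ab,ac,bc$ are $70,70,28$, and every pair containing $d$ has price $7$. For $k=4$ the rebate is $(2y_2-y_3)/7$, which gives the following.

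| $i$ | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $(y_2,y_3)$ of $G-i$ | $(28,7)$ | $(70,7)$ | $(70,7)$ | $(70,49)$ |
| $R_i$ | $7$ | $19$ | $19$ | $13$ |

The owner keeps $12$. Under NRM she keeps $112/3$.

### 4.1 Properties of Mechanism 1

**Lemma 4.2.** In every network, $P(G_T)$ is nondecreasing in $T$, and $y_2\ge y_3\ge\dots\ge y_k\ge0$. The virtual bids can be computed in polynomial time.

*Proof.* Delete all arcs from agents to neighbours. A path from $o$ can be shortened to go directly to the last neighbour on it, so this changes neither the agents nor the ancestors in any $G_T$.

For $c\in V$, let $\mu_c(T)$ be the highest valuation reachable in $G_T$ by a path that avoids $c$, or $0$ if there is none. Then $\mu_c(T)=\max_{a\in T}\mu_c(\{a\})$. If $c$ is not in $G_T$, then $\mu_c(T)$ is the highest valuation in $G_T$, which is at least $P(G_T)$. So (2) gives

$$P(G_T)=\min\{\mu_c(T): c\in V,\ \mu_c(T)\le v_c\}.\tag{3}$$

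Monotonicity in $T$ follows.

Now fix $t\ge0$ and put

$$X_c=\{a\in r_o:\mu_c(\{a\})\le\min\{t,v_c\}\}.$$

By (3), $P(G_T)\le t$ exactly when $T\subseteq X_c$ for some $c$. Call a neighbour *high* if she can reach an agent with valuation above $t$, possibly herself.

*The sets $X_c$ that contain a given high neighbour form a chain.* Let $a\in X_c\cap X_d$ be high, with $c\ne d$. A simple path from $a$ to a valuation above $t$ contains both $c$ and $d$. Say $c$ comes first. Every agent reachable from $c$ while avoiding $d$ is then reachable from $a$ while avoiding $d$, so her valuation is at most $\min\{t,v_d\}$. In particular $v_c\le\min\{t,v_d\}$.

Take any $b\in X_c$ and any path from $b$ that avoids $d$. If the path avoids $c$, it ends at a valuation of at most $v_c$. If it contains $c$, its end is reachable from $c$ while avoiding $d$. In both cases that valuation is at most $\min\{t,v_d\}$. Hence $X_c\subseteq X_d$, as claimed.

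Every high neighbour $a$ lies in $X_a$, so her chain has a largest member $Y(a)$. If $a'\in Y(a)$ is also high, then $Y(a)\subseteq Y(a')$. This puts $a$ in $Y(a')$, and so $Y(a)=Y(a')$. Thus each high neighbour lies in exactly one of the distinct sets $Y_1,\dots,Y_J$ obtained in this way.

Let $s$ be the number of high neighbours, let $s_j$ be the number of them in $Y_j$, and let $e_j=k-|Y_j|$. Then $\sum_js_j=s$ and $e_j\ge s-s_j$.

We have $P(G_T)\le t$ exactly when $T$ has no high member, or $T$ has a high member and lies in one of the $Y_j$. These $J+1$ events are disjoint. When each neighbour is deleted with probability $z$,

$$\Pr[P(G_T)>t]=1-z^s-\sum_jz^{e_j}(1-z^{s_j}).$$

The coefficient of $z^{x-1}$ in $z^e/(1-z)^2$ is $(x-e)^+$. So the coefficient of $z^{x-1}$ in $\Pr[P(G_T)>t]/(1-z)^2$ is

$$g_t(x)=\min\{x,s\}-\sum_j\min\{s_j,(x-e_j)^+\}.$$

Regard $x$ as real. On $[0,s]$ we have $x-e_j\le s_j$, so $g_t(x)=x-\sum_j(x-e_j)^+$, which is concave and vanishes at $0$. On $[s,\infty)$ the function $g_t$ is nonincreasing and nonnegative. Therefore $g_t(x)/x$ is nonincreasing and nonnegative for all $x>0$.

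Since $\Phi_G(z)=\int_0^\infty\Pr[P(G_T)>t]\,dt$, we obtain

$$y_m=\int_0^\infty\frac{g_t(m-1)}{m-1}\,dt,$$

which proves the ordering. The integrand changes only when $t$ passes a valuation, and the sets $X_c$ are found by graph search. This gives the running time. ∎

**Theorem 4.3.** Mechanism 1 is admissible, and its loss is at most $L_k$ on every graph with $k\ge2$ neighbours. Moreover, $0\le R_i(G)\le P(G-i)$ for every neighbour $i$.

*Proof.* If $k=1$, no money is transferred, so let $k\ge2$. We first check the coefficients. From $E_1=2^{k-1}-1$ and $E_k=0$ we get $\beta_1=\beta_k=0$. For $1\le m\le k-2$ we have $L_kE_m\le k-1\le\binom{k-1}m$. Also $L_kE_{k-1}\le1$. Thus all $\alpha_m$ are nonnegative. For $2\le m\le k$, Pascal's rule gives

$$(k-m)\alpha_m+m\alpha_{m-1}=\frac{\beta_m+\beta_{m-1}}{\binom km}=\begin{cases}1-L_k&m\text{ even},\\1&m\text{ odd}.\end{cases}\tag{4}$$

In particular $\alpha_m\le1$. By Lemma 4.2, the numbers $\delta_m(G-i)$ are nonnegative and sum to $P(G-i)$. Hence $0\le R_i(G)\le P(G-i)$. The rebate depends only on $G-i$, so the mechanism is IR and SP by Lemmas 2.5 and 2.6.

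It remains to add up the rebates. Comparing the coefficient of each $P(G_T)$ shows that

$$\sum_{i\in r_o}\Phi_{G-i}(z)=k\,\Phi_G(z)+(1-z)\,\Phi_G'(z).$$

In terms of virtual bids this reads $\sum_iy_m(G-i)=(k-m)y_m(G)+m\,y_{m+1}(G)$. Taking differences,

$$\sum_i\delta_m(G-i)=(k-m)\delta_m(G)+(m+1)\delta_{m+1}(G).$$

Multiply by $\alpha_m$, sum over $m$, and use (4) and $P(G)=\sum_m\delta_m(G)$. The result is

$$S(G)=P(G)-\sum_iR_i(G)=L_k\sum_{m\text{ even}}\delta_m(G).$$

By Lemma 4.2, this lies between $0$ and $L_kP(G)$. ∎

### 4.2 A Lower Bound on the Loss

One might hope to do better in a large network by paying the many uncertified agents. Lemma 3.2 prevents this. We combine it with the alternating-sum test for budget balance used by Walker [13].

**Theorem 4.4.** On every graph that is undirected or a tree and has $K\ge2$ certified agents, every admissible certified-efficient mechanism has loss at least $L_K$. On trees, neighbour-efficiency suffices.

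*Proof.* Let $C$ be the set of certified agents. For $T\subseteq C$, give valuation $1$ to the members of $T$ and $0$ to all other agents. Write $u_i(T)$ and $S(T)$ for the resulting utilities and surplus. Every uncertified agent is a descendant of a certified one and has valuation $0$. By Lemma 3.2 she has utility $0$. Hence

$$S(T)=\mathbf 1[T\ne\emptyset]-\sum_{i\in C}u_i(T).$$

Let $i\in C\setminus T$ change her valuation to a number in $(0,1)$. By certified-efficiency on this graph, she wins exactly when $T=\emptyset$. So (1) gives $u_i(T\cup\{i\})-u_i(T)=\mathbf 1[T=\emptyset]$, and thus $\sum_T(-1)^{|T|}u_i(T)=-1$. It follows that

$$\sum_{T\subseteq C}(-1)^{|T|}S(T)=K-1.$$

The empty set contributes at most $0$ by IR, and the odd sets contribute at most $0$ by ND. One of the $2^{K-1}-1$ nonempty even sets therefore has $S(T)\ge L_K$. For this set, two certified agents have valuation $1$, so every $\mu_c$ equals $1$ and the price is $1$. ∎

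Mechanism 1 is thus optimal on every tree. Its guarantee $L_k$ is also the best possible over all graphs with $k$ neighbours.

## 5 Redistribution in Undirected Networks

In a general graph, $K$ can be much larger than $k$. Let $G^+$ be $G$ with an arc added from the owner to every certified agent. We would like to pay the rebates of Mechanism 1 on $G^+$. The difficulty is that an agent can withhold invitations, remove her rivals from $C(G)$, and share the money with fewer people.

For a certified agent $i$, put $Q_i(G)=P(G^+-i)$. The next lemma holds for all networks and is also used in Section 6.

**Lemma 5.1.**

(a) $P(G^+)=P(G)$.

(b) $Q_i(G)\le P(G)$, with equality for all but at most two certified agents.

(c) No attack by a certified agent $i$ increases $Q_i$.

*Proof.* (a) Suppose a path in $G^+$ avoids $c$ and begins with a new arc $(o,x)$. Since $x$ is certified, this arc can be replaced by a path of $G$ that avoids $c$. So $G$ and $G^+$ have the same ancestors and the same price.

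(b) The inequality follows from (a) and Lemma 4.2. For the equality we may assume $K\ge3$. For certified $x$, let $M_x$ be the highest valuation in $V_x$, and let $M_a\ge M_b$ be the two largest of these numbers. In $G^+$ we have $\mu_c(\{x\})\le M_x$, with equality if $c\notin V_x$. Every $c$ lies outside $V_a$ or outside $V_b$, so $\mu_c(\{a,b\})\ge M_b$. Hence $\mu_c(T)=\mu_c(\{a,b\})$ whenever $T\supseteq\{a,b\}$. By (3), $Q_i(G)=P(G^+)$ for $i\ne a,b$.

(c) Let $G'$ result from the attack. By Lemma 2.5 and the proof of (a), both $(G')^+-i$ and $G^+-i$ consist of $G-i$ with extra arcs from the owner. These arcs go to $C(G')\setminus\{i\}$ in the first network and to its superset $C(G)\setminus\{i\}$ in the second. Adding arcs while keeping the same agents cannot decrease any $\mu_c$. By (2), it cannot decrease the price. ∎

When acquaintance is mutual, the invitations that an agent receives reveal those that she should send. For certified $i$, let $I_i$ be the set of agents in $G-i$ who invite her. Let $H_i$ consist of $G-i$, agent $i$, the arcs from $G-i$ to $i$ (including the owner's, if present), and arcs from $i$ to all of $I_i$.

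> **Mechanism 2**
>
> 1. Use the NRM allocation and charge the winner $P(G)$.
> 2. Call a certified agent $i$ *eligible* if she invites every member of $I_i$ and $G-i$ is undirected.
> 3. Pay each eligible agent $i$ the rebate $R_i(H_i^+)$, where $R_i$ is the rule of Mechanism 1.

**Theorem 5.2.** Mechanism 2 is admissible on all networks. On every undirected graph with $K\ge2$ certified agents its loss is exactly $L_K$. No admissible certified-efficient mechanism has a smaller loss on any such graph.

*Proof.* By Lemma 2.5, an attack by $i$ changes neither her certification, nor $G-i$, nor $I_i$, nor the amount $R_i(H_i^+)$. If she is eligible after an attack, then $I_i\subseteq r_i$, so she is also eligible when truthful. Lemma 2.6 gives IR and SP.

Suppose $G$ is undirected. Then every certified $i$ is eligible, and $H_i$ is $G$ without her descendants. A simple path that enters those descendants cannot leave them, because its only exit is $i$. Hence $C(H_i)=C(G)$ and $H_i^+-i=G^+-i$. The rebates are therefore $R_i(G^+)$, and the owner has $K$ neighbours in $G^+$. If $K=1$, no money is transferred. Otherwise Theorem 4.3 and Lemma 5.1(a) give $0\le S(G)\le L_KP(G)$.

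Suppose instead that some arc $(x,x')$ between agents is not reciprocated, and let $i$ be eligible. We claim that $x\in V_i$. If not, then either $x'$ also lies in $G-i$, or $x'=i$ and $x\in I_i$. Both cases contradict eligibility. The sets $V_i$ of certified agents are disjoint, so at most one agent is eligible. She can produce $H_i$ from $G$ by withholding invitations. Theorem 4.3 and Lemma 5.1 now give

$$R_i(H_i^+)\le Q_i(H_i)\le Q_i(G)\le P(G).$$

This proves ND. Optimality follows from Theorem 4.4. ∎

The theorem tells us exactly when the asymptotic budget balance sought in [14] survives Sybil attacks in undirected networks.

**Corollary 5.3.** Consider a sequence of undirected graphs, each with at least two neighbours, and valuations in $[0,1]$. There is an admissible mechanism with the NRM allocation whose worst-case surplus tends to $0$ if and only if $K\to\infty$.

*Proof.* Mechanism 2 has surplus at most $L_K$. The proof of Theorem 4.4 forces surplus at least $L_K$ with valuations in $\{0,1\}$. ∎

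## 6 Redistribution in Directed Networks

When acquaintance may be one-way, a missing invitation is no evidence of a lie. Mechanism 2 remains admissible but may return nothing. We now show that the size of the evidence for an agent's existence becomes decisive.

**Definition 6.1.** A *certificate* of a neighbour is the empty set. A certificate of any other agent $i$ is the set of inner vertices of two internally disjoint paths from $o$ to $i$. For integers $N\ge3$ and $D\ge2$, let $\mathcal G(N,D)$ be the class of graphs in which at least $N$ agents have a certificate of size at most $D$.

By Menger's theorem, an agent has a certificate exactly when she is certified. The next mechanism takes $N$ and $D$ as parameters. As in impartial selection [1], nobody can influence whether she herself is selected.

> **Mechanism 3**
>
> 1. Use the NRM allocation and charge the winner $P(G)$.
> 2. Select agent $i$ if she has a certificate of size at most $D$, and fewer than $N$ agents with smaller names have a certificate of size at most $D$ that avoids $i$.
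> 3. Pay each selected agent $i$ the rebate $Q_i(G)/(\sqrt N+\sqrt D)^2$.

In effect, each agent is treated as if she had already destroyed every certificate that passes through her. More than $N$ agents may then be selected, but the excess is limited because each certificate is small.

### 6.1 Properties of Mechanism 3

**Theorem 6.2.** Mechanism 3 is admissible on all networks. On every graph in $\mathcal G(N,D)$, its loss is at most

$$1-\frac{N-2}{(\sqrt N+\sqrt D)^2}.$$

*Proof.* The certificates of $i$ are determined by $G-i$ and the arcs from it to $i$. The certificates of other agents that avoid $i$ are exactly the certificates in $G-i$. So an attack by $i$ does not change whether she is selected, and by Lemma 5.1(c) it does not raise her rebate. Selected agents are certified, so Lemma 2.6 gives IR and SP.

To count the selected agents, let $s=\lceil\sqrt{ND}\rceil$ and $q=N-1+s$. If more than $q$ agents are selected, take the $q$ of them with the smallest names, and fix a certificate of size at most $D$ for each. Any other selected agent is avoided by at most $N-1$ of these certificates, so she lies in at least $s$ of them. The number of selected agents is therefore at most

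$$q+\frac{qD}{s}=N+(s-1)+D+\frac{(N-1)D}{s}\le(\sqrt N+\sqrt D)^2.$$

Since $Q_i(G)\le P(G)$, there is no deficit.

On a graph in $\mathcal G(N,D)$, consider the agents with a certificate of size at most $D$. The $N$ of them with the smallest names are selected. By Lemma 5.1(b), at least $N-2$ of these have $Q_i(G)=P(G)$. ∎

### 6.2 Long Certificates Prevent Redistribution

Any agent on a long cycle can fall silent and become its only certified member apart from the neighbours. Whatever she would earn by doing so must be paid to her when she behaves honestly, and the cycle cannot afford a large payment to each member. We apply this to many cycles at once, using the averaging argument familiar from hat-guessing games [2].

**Theorem 6.3.** Let $N\ge3$ and $D\ge2$. Every admissible neighbour-efficient mechanism has loss at least

$$1-\frac{N-2}{D-1}$$

on some graph in $\mathcal G(N,D)$ with two neighbours.

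*Proof.* Let the neighbours be $a$ and $b$. Join them by $N-2$ internally disjoint paths, called *strands*. Each strand has $\ell=D-1$ inner agents and arcs in both directions. Let $v_a=v_b=1$, and let all other valuations be $0$.

For $x\in\{1,\dots,\ell\}^{N-2}$, obtain $G(x)$ by deleting, for each $j$, all arcs out of the agent $(j,x_j)$ at position $x_j$ of strand $j$. Call these agents *silent*. A silent agent has a certificate consisting of $a$, $b$ and the other inner agents of her strand, which has size $D$. Hence the graph of $G(x)$ lies in $\mathcal G(N,D)$. Every agent who is not silent lies in $V_a$ or $V_b$. The price and the social welfare are both $1$.

*Only silent agents can have positive utility.* Let $G'$ be $G(x)$ with the descendants of $a$ deleted and with $a$ inviting all silent agents directly. First set $v_a=0$ in $G'$. Then $b$ wins with every positive bid, so $u_b\ge1$ at $v_b=1$, by (1) and IR. ND bounds the total utility by $1$, and so $u_a=0$. Agent $a$ loses with every bid below $1$. By (1), she still has $u_a(G')=0$ at $v_a=1$.

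From $G'$, agent $a$ can produce $G(x)$ by faking her descendants. This gives her at least the total utility of $V_a$ in $G(x)$. By SP and IR, that total is $0$. The same holds for $V_b$.

*Silent agents receive little on average.* Let $G^j(x)$ be $G(x)$ with the arcs of $(j,x_j)$ restored. This network does not depend on $x_j$. Falling silent is an attack on it, so

$$u_{(j,x_j)}(G(x))\le u_{(j,x_j)}(G^j(x)).$$

By IR and ND, the utilities in $G^j(x)$ of the $\ell$ inner agents of strand $j$ sum to at most $1$. So for uniformly random $x$, the right side has expectation at most $1/\ell$. Summing over $j$, some $G(x)$ has total utility at most $(N-2)/\ell$. Its surplus is at least $1-(N-2)/\ell$. ∎

Letting $D$ grow shows that no number of certified agents guarantees any positive fraction of redistribution in directed networks. Theorem 5.2 therefore has no directed analogue.

**Corollary 6.4.** Let $\rho(N,D)$ be the supremum of the fractions of the price that an admissible mechanism with the NRM allocation can guarantee to return on $\mathcal G(N,D)$. Then

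$$\frac{N-2}{(\sqrt N+\sqrt D)^2}\le\rho(N,D)\le\min\Big\{1,\frac{N-2}{D-1}\Big\}.$$

In particular, $\rho(N,D)=\Theta(\min\{1,N/D\})$. It tends to $1$ when $N/D\to\infty$, and it is asymptotic to $(N-2)/D$ when $N/D\to0$.

## 7 Conclusion

The allocation of NRM resists fake invitees, but its rewards by headcount do not. For admissible mechanisms with this allocation, we found the exact optimal loss on every tree and every undirected graph. It depends only on the number of certified agents. For directed graphs we found the exact worst case given the number of neighbours. We also found the returnable fraction, up to a constant factor, given the number and size of certificates.

Several questions remain. The bounds on $\rho(N,D)$ do not meet when $N$ and $D$ are comparable. Mechanism 3 needs both parameters in advance, and we do not know whether one mechanism can match it for all values. Finally, our attacks are made by single agents. Two colluding agents can give a fake identity two disjoint paths from the owner, so resisting coalitions would require stronger certificates.
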